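# Weight Decay Makes the Training Loss Morse for Almost Every Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether standard weight decay removes the degenerate critical points of a deep neural network. Bottman, Cooper and Lerario conjectured that it does so for feedforward networks with nonlinear activations and enough data. We prove the conjecture for almost every smooth activation, in the senses of both Baire category and prevalence, with no condition on the width, the depth or the data. One set of activations works for all architectures and all datasets at once. Every critical point is isolated for every decay parameter, and the loss is Morse for all but countably many decay parameters. Isolation extends to arbitrary weight sharing, and it also holds for the standard LSTM and GRU. We then show that the exceptional activations cannot be ignored. For every sample size $n\ge2$, sufficiently wide bias-free GELU and SiLU networks with two hidden layers fail to be Morse on an open set of datasets and decay parameters.

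## 1 Introduction

Many tools of learning theory require a solution with an invertible Hessian. Examples include influence functions [8], Laplace approximations and the usual proofs of local linear convergence. Overparameterized networks violate this requirement, since their global minima typically form manifolds [4]. In practice, however, networks are trained with weight decay. Let $f(w)$ be the vector of predictions on the training set and let $\ell$ be the loss. The objective and its critical set are

$$L_\lambda(w)=\ell(f(w))+\frac\lambda2\|w\|^2,\qquad S(\lambda)=\{w\in\mathbb R^p\mid \nabla L_\lambda(w)=0\}.\tag{1}$$

Bottman, Cooper and Lerario [3] asked whether $L_\lambda$ is a Morse function for generic $\lambda$. They showed that the answer is negative for linear networks. They conjectured that it is positive for feedforward networks with nonlinear activations and enough data points [3, Section 2].

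The conjecture presents two difficulties. First, there are too few parameters for Sard's theorem. The positive results in [3, 11] give each of the $p$ weights its own decay coefficient, whereas (1) has only one. Perturbing the data is also insufficient when $p$ exceeds the number of data coordinates. Second, some restriction on the activation is unavoidable, because a nonlinear function can agree with the identity on an arbitrarily long interval.

In this paper, we obtain the missing parameters from the high-order Taylor coefficients of the activation. For almost every activation, these coefficients are algebraically independent. The stationarity equations can then be differentiated with respect to them, although the activation itself stays fixed. This lets us vary $\lambda$ while holding the neuron outputs constant, and the resulting problem is triangular.

Our contributions are as follows:

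1) For almost every smooth activation, we prove the conjecture for every feedforward architecture and every dataset.

2) For the same activations, we prove that $S(\lambda)$ is discrete for every $\lambda>0$ under arbitrary weight sharing. We also prove this for recurrent networks with logistic and tanh units.

3) We show that the conclusion fails on open sets of data for wide bias-free GELU and SiLU networks. For another analytic activation, it fails with biases and at global minimizers.

## 2 Preliminary knowledge

This section collects the notions used in the statements and proofs. Smooth means $C^\infty$. The transcendence degree $\operatorname{trdeg}_{\mathbb F}$ of a family of numbers is the size of a largest subfamily that satisfies no nonzero polynomial equation over the field $\mathbb F$.

**Definition 1 (Morse function).** A critical point is *degenerate* if the Hessian there is singular. A smooth function is *Morse* if it has no degenerate critical point.

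**Definition 2 (Strong transcendence, following Le Gal [10]).** A smooth $\sigma:\mathbb R\to\mathbb R$ is *strongly transcendental* if, for every finite $Z\subset\mathbb R$, there is $M$ such that

$$\operatorname{trdeg}_{\mathbb Q}\big(\sigma^{(j)}(\zeta):\zeta\in Z,\ 0\le j<r\big)\ \ge\ r|Z|-M\qquad\text{for all } r .$$

**Definition 3 (Tame map).** A real-analytic map is *tame* if, at each point, all its Taylor coefficients lie in one finitely generated subfield of $\mathbb R$.

**Remark 1:** Polynomials with arbitrary real coefficients are tame. So are $\exp$, $\log$, square roots and reciprocals on their domains of analyticity, and all compositions of these maps. In particular, the squared error and the cross-entropy are tame for all labels.

**Definition 4 (Derivation).** A *derivation* of a field is an additive map $\mathfrak d$ from the field to itself with $\mathfrak d(xy)=x\,\mathfrak dy+y\,\mathfrak dx$.

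**Remark 2:** Suppose a family of real numbers is algebraically independent over a subfield $\mathbb F$. Then there is a derivation of $\mathbb R$ that vanishes on $\mathbb F$ and takes any prescribed values on the family. This is the standard extension property in characteristic zero.

## 3 Morse property for almost every activation

This section states the main results. A *unit* is one neuron evaluated on one sample, at one position or time step. We number the units $a=1,\dots,N$ in order of evaluation and define the network by

$$z_a=\langle A_a(h),w\rangle+B_a(h),\qquad h_a=\sigma(z_a),\qquad f=C(h)\,w+c(h).\tag{2}$$

Here $A_a$ and $B_a$ depend only on $h_1,\dots,h_{a-1}$. The training inputs appear as coefficients of $A_a,B_a,C,c$, and the labels appear in $\ell$. The vector $w$ contains all weights and biases, as in [3].

**Assumption 1.** The maps $A_a,B_a,C,c,\ell$ are defined everywhere and tame. The loss $\ell$ is convex and bounded below.

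**Assumption 2.** The units are divided into layers $1,\dots,H$, and $w=(w^{(1)},\dots,w^{(H+1)})$. For a unit in layer $l$, the formula for $z_a$ in (2) involves only $w^{(l)}$ and activations of earlier layers. The formula for $f$ involves only $w^{(H+1)}$ and $h$.

**Remark 3:** Both assumptions hold for the feedforward networks of [3], with the squared error or the cross-entropy, on any dataset. They also allow convolutions, average pooling, skip connections between activations, and products of activations. Assumption 1 alone allows recurrent networks. Formula (2) excludes a product of two trainable matrices with no activation between them, which can carry a rotation symmetry.

Theorem 1 makes "almost every" precise. Let $\xi_k,\xi_k'$ be independent and uniform on $[-1,1]$, and put

$$g(z)=\sum_{k\ge1}2^{-k-1}\big(\xi_k\cos(z/k)+\xi_k'\sin(z/k)\big).$$

This function is analytic, and it is bounded by $1$ together with all its derivatives.

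**Theorem 1.** For every smooth $\sigma_0$, with probability one, $\sigma_0+\varepsilon g$ is strongly transcendental for all $\varepsilon\ne0$. Moreover, strongly transcendental functions are residual in $C^\infty(\mathbb R)$.

Proof: see Appendix A.

The first assertion gives prevalence in the sense of [6]. Genericity in the Baire sense goes back to [10]. The next two theorems have no further genericity assumption, so the architecture and the data may be chosen after the activation is known.

**Theorem 2.** Let $\sigma$ be strongly transcendental and let Assumption 1 hold. Then $S(\lambda)$ is discrete for every $\lambda>0$. More precisely, for each $\bar w\in S(\lambda)$ there are $\kappa,\mu>0$ such that

$$\|\nabla L_\lambda(w)\|\ge\kappa\|w-\bar w\|^{\mu}\qquad\text{for all } w \text{ near }\bar w .$$

Proof: see Appendix B.

**Theorem 3.** Let $\sigma$ be strongly transcendental and let Assumptions 1 and 2 hold. Then

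$$\{(w,\lambda)\mid \nabla L_\lambda(w)=0,\ \det\nabla^2L_\lambda(w)=0\}$$

is a closed discrete subset of $\mathbb R^p\times(0,\infty)$. In particular, $L_\lambda$ is Morse for all but countably many $\lambda>0$.

Proof: see Appendix B.

**Remark 4:** Theorem 3 covers all critical points, including those with duplicated or inactive neurons. If $\lambda$ is restricted to a compact subinterval of $(0,\infty)$ and $L_\lambda(w)$ to a bounded range, only finitely many degenerate pairs remain.

## 4 Consequences for training and for recurrent networks

Theorems 2 and 3 justify the usual second-order analysis at any degree of overparameterization.

**Corollary 4.** Under the hypotheses of Theorem 2, for every $\lambda>0$, the set of global minimizers is finite and gradient flow converges from every initialization. Under the hypotheses of Theorem 3, the following also hold for all but countably many $\lambda$.

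1. Gradient flow converges exponentially fast. From almost every initialization, its limit is a strict local minimizer.
2. If the maps in Assumption 1 depend smoothly on the data $x$, then each critical point is locally a smooth function of $x$, with derivative $-(\nabla_w^2L_\lambda)^{-1}\nabla_x\nabla_wL_\lambda$.

Proof: see Appendix B.

The logistic function satisfies an algebraic differential equation, so it is not strongly transcendental. Nevertheless, the isolation argument applies to it, with Ax's theorem [1] supplying the derivations.

**Theorem 5.** Let $\sigma(z)=1/(1+e^{-z})$, let $A_a,B_a,C,c$ be polynomials, and let $\ell$ be the squared error or the softmax cross-entropy. Then $S(\lambda)$ is discrete for every $\lambda>0$.

Proof: see Appendix B.

**Remark 5:** We have $\tanh z=2\sigma(2z)-1$, and the states of an LSTM or GRU are polynomials in earlier activations. Theorem 5 therefore covers tanh recurrent networks, LSTMs and GRUs with fixed inputs and initial states and a linear readout. With weight decay, each has finitely many global minimizers on every dataset.

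## 5 Examples of exceptional activations

One might hope that every non-polynomial analytic activation gives a Morse loss once the data are generic. This section disproves that for every sample size $n\ge2$. The data are $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ and $y\in\mathbb R^n$, and $\ell(f)=\frac12\|f-y\|^2$.

### 5.1 A toy example

Take $\sigma(z)=\sqrt{1+z^2}$ and the network $x\mapsto b+\sum_{j=1}^m a_j\sigma(\langle v_j,\tilde x\rangle)$, where $\tilde x=(x,1)$.

**Theorem 6.** If $m\ge n+1$, there is a nonempty open set of triples $(X,y,\lambda)$ for which the global minimizers of $L_\lambda$ contain a manifold of dimension $m-n$.

Proof: see Appendix C.

The mechanism is that, for one special residual vector, each neuron can move along a whole curve of stationary positions. A wide network uses this freedom to keep that residual as the data change.

### 5.2 GELU and SiLU networks

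GELU and SiLU are non-polynomial analytic functions that satisfy

$$\sigma(0)=0,\qquad \sigma(z)-\sigma(-z)=z.\tag{3}$$

Here the same mechanism works when two samples have opposite features. Generic inputs are not opposite, but an earlier layer can make their features so. Consider the network $x\mapsto a^\top\sigma(V\sigma(Ux))$, with $U\in\mathbb R^{m_1\times d}$, $V\in\mathbb R^{m\times m_1}$ and $a\in\mathbb R^m$.

**Theorem 7.** Let $\sigma$ be analytic and non-polynomial and satisfy (3). Let $n,d\ge2$, $m_1\ge1$ and $m\ge n+2$. Then there is a nonempty open set of triples $(X,y,\lambda)$ for which $S(\lambda)$ contains a manifold of dimension $m-n-1$.

Proof: see Appendix C.

We do not claim that these critical points are minimizers. By Theorems 1 and 2, replacing $\sigma$ by $\sigma+\varepsilon g$ almost surely removes all such manifolds, however small $\varepsilon\neq0$ is.

## 6 Related work

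Mehta et al. [11] studied deep linear networks with a separate decay coefficient for each weight. Bottman et al. [3] proved the Morse property for that regularizer and all smooth activations, and they posed the question considered here. The numerical study [12] of small tanh networks with standard weight decay found no zero Hessian eigenvalues caused by continuous symmetries.

Benning and Dereich [2] proved an almost sure Morse property for the population loss of shallow analytic networks with a random target. Their result allows weight decay, but it is restricted to a domain of efficient parameters, which excludes redundant neurons. Milne [13] proved piecewise strong convexity of the regularized ReLU loss on a certain open set. Fefferman and Markel [5] and Sontag [16] obtained finiteness results for sigmoidal least squares with generic data. Theorem 3 holds on the whole parameter space, at any depth, and on every dataset.

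Our proofs borrow several ideas. Counting derivations to obtain transcendence statements goes back to Ax [1]. Le Gal [10] used strong transcendence to construct o-minimal structures. Wang [17] used Ax's theorem to show that homoscedastic Gaussian mixtures have finitely many modes, and Okuno [14] extended the argument to all Gaussian mixtures. The steps specific to this paper are the positivity argument for shared weights and the continuation to $\lambda=\infty$ with frozen activations, which gives nondegeneracy.

## 7 Conclusion

This paper proves the conjecture of Bottman, Cooper and Lerario for almost every smooth activation, where the hypothesis of enough data turns out to be unnecessary. It also shows that analytic activations and generic data do not suffice for wide networks.

Two cases remain open. For weights shared across layers, we prove isolation but not nondegeneracy. For exact GELU, SiLU and softplus networks with a bias in every layer, our results give neither a proof nor a counterexample.

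## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

[2] F. Benning and S. Dereich. In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods. arXiv:2504.08867.

[3] N. Bottman, Y. Cooper and A. Lerario. How regularization affects the geometry of loss functions. arXiv:2307.15744.

[4] Y. Cooper. Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.* 3, 2021.

[5] C. Fefferman and S. Markel. Recovering a feed-forward net from its output. *NIPS*, 1993.

[6] B. Hunt, T. Sauer and J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27, 1992.

[7] J. Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Math.* 15, 2009.

[8] P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

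[9] G. Lassalle. Sur le théorème des zéros différentiable. *Lecture Notes in Math.* 535, 1976.

[10] O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse Math.* 19, 2010.

[11] D. Mehta, T. Chen, T. Tang and J. Hauenstein. The loss surface of deep linear networks viewed through the algebraic geometry lens. arXiv:1810.07716.

[12] D. Mehta, X. Zhao, E. Bernal and D. Wales. The loss surface of XOR artificial neural networks. arXiv:1804.02411.

[13] T. Milne. Piecewise strong convexity of neural networks. arXiv:1810.12805.

[14] A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

[15] J. M. Ruiz. *The Basic Theory of Power Series*. Vieweg, 1993.

[16] E. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.* 5, 1996.

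[17] H. Wang. On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. Preprint, 2026.

## Appendix A

**Proof of Theorem 1.** Fix $m,r\ge1$. For a tuple $\zeta$ of $m$ distinct reals, write $J\varphi(\zeta)=(\varphi^{(j)}(\zeta_b))_{b\le m,\,j<r}\in\mathbb R^{mr}$.

The vectors $J\varphi(\zeta)$, with $\varphi$ ranging over the functions $\cos(z/k)$ and $\sin(z/k)$, span $\mathbb R^{mr}$. Indeed, if $(c_{bj})$ is orthogonal to all of them, the entire function $\nu\mapsto\sum c_{bj}(i\nu)^je^{i\nu\zeta_b}$ vanishes at every $\nu=1/k$. It then vanishes identically, which forces $c=0$.

Let $V\subset\mathbb R^{mr}$ be the set of real points of a variety over $\mathbb Q$ of dimension less than $mr-m-1$. Near a given tuple, choose $mr$ of the random coefficients, collected in a vector $\xi$, such that

$$Jg(\zeta)=T(\zeta)\xi+Jg_0(\zeta)$$

with $T(\zeta)$ invertible. Here $g_0$ is the sum of the remaining terms, and we condition on it. If $J(\sigma_0+\varepsilon g)(\zeta)=v\in V$ with $\varepsilon\neq0$, then

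$$\xi=T(\zeta)^{-1}\big(\varepsilon^{-1}(v-J\sigma_0(\zeta))-Jg_0(\zeta)\big).$$

The right side is a smooth function of $(\zeta,\varepsilon,v)$, which ranges over a finite union of manifolds of dimension less than $mr$. Its image is a null set, so this event has probability zero.

Countably many neighborhoods cover all tuples, and there are countably many triples $(m,r,V)$. Hence, almost surely, $J(\sigma_0+\varepsilon g)(\zeta)$ avoids every such $V$, for all $\zeta$ and all $\varepsilon\ne0$. A vector of transcendence degree $e$ lies on a variety over $\mathbb Q$ of dimension $e$. Definition 2 therefore holds with $M=|Z|+1$.

Finally, avoiding a given $V$ on a given compact set of tuples is an open condition on $\sigma$ in the topology of locally uniform convergence of all derivatives. It is dense because $\varepsilon g\to0$ as $\varepsilon\to0$. A countable intersection gives the residual set. ∎

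## Appendix B

**Notation.** An *arc* through $\bar x$ is a vector $x(t)$ of real formal power series with $x(0)=\bar x$. A smooth function is evaluated on an arc through its Taylor series at $\bar x$. This evaluation respects sums, products and compositions. Let $\mathbb K=\mathbb R((t))$ be the field of formal Laurent series and let $D=d/dt$.

We begin with a known lemma and one consequence.

**Lemma 8 (Real Nullstellensatz for formal series; see [9] and [15, Chapter IV]).** Let $I$ be an ideal of $\mathbb R[[x_1,\dots,x_q]]$. If a series $\varphi$ vanishes on every arc through $0$ on which $I$ vanishes, then $\varphi^{2\nu}+\sum_i\chi_i^2\in I$ for some $\nu\ge1$ and finitely many series $\chi_i$.

**Lemma 9.** Let $F$ be a smooth map with $F(\bar x)=0$ that vanishes on no nonconstant arc through $\bar x$. Then $\|F(x)\|\ge\kappa\|x-\bar x\|^\mu$ near $\bar x$, for some $\kappa,\mu>0$.

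*Proof.* Take $\bar x=0$. Lemma 8 with $\varphi=\|x\|^2$ gives a formal identity $\|x\|^{4\nu}+\sum\chi_i^2=\sum\beta_jF_j$. Truncate the $\chi_i$ and $\beta_j$ at degree $4\nu$. The identity then holds between smooth functions, up to an error $O(\|x\|^{4\nu+1})$. This gives the bound with $\mu=4\nu$. ∎

### B.1 Two identities

Put $\tau=1/\lambda$ and $E=\tau L_\lambda=\tau\ell(f)+\frac12\|w\|^2$. Backpropagation computes

$$\gamma_a=\sum_{b>a}\delta_b\,\partial_{h_a}\big(\langle A_b,w\rangle+B_b\big)+\big\langle\nabla\ell(f),\partial_{h_a}(Cw+c)\big\rangle,\qquad \delta_a=\gamma_a\sigma'(z_a),\tag{4}$$

$$\nabla_wE=w+\tau R,\qquad R=\sum_a\delta_aA_a+C^\top\nabla\ell(f).\tag{5}$$

Suppose that $(w(t),\tau(t))$ is a nonconstant arc through $(\bar w,\bar\tau)$, with $\bar\tau>0$, on which $\nabla_wE=0$. All the quantities above then become power series in $t$.

Let $\mathfrak d$ be a derivation of $\mathbb K$ that obeys the chain rule for $A_a,B_a,C,c$. Multiplying the first equation of (4) by $\mathfrak dh_a$ and summing gives

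$$\sum_a\gamma_a\,\mathfrak dh_a=\sum_b\delta_b\big(\mathfrak dz_b-\langle A_b,\mathfrak dw\rangle\big)+\langle\nabla\ell,\mathfrak df-C\,\mathfrak dw\rangle .$$

Since $\tau R=-w$, this becomes

$$\tau\langle\nabla\ell,\mathfrak df\rangle+\langle w,\mathfrak dw\rangle=\tau\sum_a\gamma_a\big(\mathfrak dh_a-\sigma'(z_a)\,\mathfrak dz_a\big).\tag{6}$$

Suppose in addition that $\mathfrak dh=0$ and $\mathfrak d\tau=0$, and put $v=\mathfrak dw$. Then $\mathfrak dz_a=\langle A_a,v\rangle$. Applying $\mathfrak d$ to $w+\tau R=0$ and pairing with $v$ gives

$$\langle v,v\rangle+\tau\sum_a\mathfrak d\delta_a\,\mathfrak dz_a+\tau\big\langle\mathfrak d[\nabla\ell(f)],Cv\big\rangle=0.\tag{7}$$

We also use a positivity fact. If a symmetric matrix $Q$ over $\mathbb R[[t]]$ is positive definite at $t=0$, then $\langle v,Qv\rangle\ne0$ for every nonzero $v\in\mathbb K^p$. To see this, inspect the coefficient of lowest order.

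### B.2 Freezing the activations

Let $\sigma$ be strongly transcendental and let Assumption 1 hold. Put $Z=\{z_a(0):a\le N\}$. Choose a finitely generated field $\mathbb F_0\subset\mathbb R$ that contains $\bar\tau$, the entries of $\bar w,z(0),h(0),f(0)$, and all Taylor coefficients of $A_a,B_a,C,c$ at $h(0)$ and of $\ell$ at $f(0)$. The integer

$$r|Z|-\operatorname{trdeg}_{\mathbb F_0}\big(\sigma^{(j)}(\zeta):\zeta\in Z,\ j<r\big)$$

is nondecreasing in $r$ and at most $M+\operatorname{trdeg}_{\mathbb Q}\mathbb F_0$. Fix $r\ge3$ from which it is constant. Let $\mathbb F$ be generated by $\mathbb F_0$ and the numbers $\sigma^{(j)}(\zeta)$ with $j<r$. Then the numbers $\sigma^{(j)}(\zeta)$ with $j\ge r$ are algebraically independent over $\mathbb F$.

Call a derivation $\mathfrak d$ of $\mathbb K$ *admissible* if

$$\mathfrak d[\Phi(x(t))]=\langle\nabla\Phi(x(t)),\mathfrak dx(t)\rangle$$

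for every arc $x(t)$ and every formal series $\Phi$ centered at $x(0)$, whenever the center and the coefficients lie in $\mathbb F$. Such a derivation vanishes on $\mathbb F$. The admissible derivations form a $\mathbb K$-vector space that contains $D$.

Let $s_1,\dots,s_k$ be the distinct nonconstant series among the $z_a(t)$, where $k=0$ is allowed. Different $s_b$ may have the same constant term. For $0\le i<3k$, define

$$\psi_i(z)=z^i\prod_{\zeta\in Z}(z-\zeta)^r .$$

By Remark 2, there is a derivation $\partial_i$ of $\mathbb R$ that vanishes on $\mathbb F$ and satisfies

$$\partial_i\big[\sigma^{(j)}(\zeta)\big]=\psi_i^{(j)}(\zeta)\qquad(\zeta\in Z,\ j\ge0).$$

For $j<r$, both sides are zero. Extend $\partial_i$ to $\mathbb K$ coefficientwise. Each coefficient of a composite series is a polynomial over $\mathbb Q$ in finitely many coefficients of the series being composed. Hence $\partial_i$ is admissible, and

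$$\partial_i\big[\sigma^{(j)}(z_a)\big]-\sigma^{(j+1)}(z_a)\,\partial_iz_a=\psi_i^{(j)}(z_a).\tag{8}$$

With $D$ in place of $\partial_i$, the left side of (8) is zero.

**Lemma 10.**

(a) The $3k\times3k$ matrix with entries $\psi_i^{(j)}(s_b)$, with rows $i$ and columns $(b,j)$ for $j\le2$, is invertible over $\mathbb K$.

(b) There is an admissible $\mathfrak d$ such that $\mathfrak d[\sigma^{(j)}(z_a)]=0$ for all $a$ and all $j\le2$, while $(\mathfrak dw,\mathfrak d\tau)\ne0$.

*Proof.* (a) A dependence among the rows gives $q\in\mathbb K[z]$ of degree less than $3k$ such that $q(z)\prod_\zeta(z-\zeta)^r$ has a zero of order at least three at every $s_b$. Since $s_b$ is nonconstant, $s_b\neq\zeta$ in $\mathbb K$. Thus $q$ has $3k$ roots counted with multiplicity, and $q=0$.

(b) Consider $\mathfrak d=\beta D+\sum_i\beta_i\partial_i$ with coefficients in $\mathbb K$. The conditions $\mathfrak d[\sigma^{(j)}(s_b)]=0$ for $j\le2$ are $3k$ homogeneous linear equations in $3k+1$ unknowns. Choose a nonzero solution. If $z_a$ is constant, then $\sigma^{(j)}(z_a)\in\mathbb F$ for $j\le 2$, so $\mathfrak d$ annihilates these elements as well.

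Suppose that $(\mathfrak dw,\mathfrak d\tau)=0$. As $\mathfrak dh=0$, formula (2) gives $\mathfrak dz=0$. By (8), $\sum_i\beta_i\psi_i^{(j)}(s_b)=0$ for all $b$ and all $j\le2$. By (a), every $\beta_i$ vanishes. Then $\beta\ne0$ and $(Dw,D\tau)=0$, although the arc is nonconstant. This is a contradiction. ∎

### B.3 Proofs of Theorems 2 and 3 and Corollary 4

**Proof of Theorem 2.** By Lemma 9, it suffices to exclude a nonconstant arc of critical points with $\tau(t)=\bar\tau$. On such an arc, $DE=\langle\nabla_wE,Dw\rangle=0$. Thus $E$ is a constant, and this constant lies in $\mathbb F$.

Put $\Gamma_b=\sum_{a:\,z_a=s_b}\gamma_a$. For $\mathfrak d=\partial_i$, the left side of (6) equals $\partial_iE=0$. Since $\psi_i$ vanishes on $Z$, formula (8) gives

$$\sum_b\Gamma_b\,\psi_i(s_b)=0\qquad\text{for all }i.$$

By Lemma 10(a), every $\Gamma_b$ is zero.

Now take $\mathfrak d$ from Lemma 10(b). Since $\bar\tau\in\mathbb F$, we have $\mathfrak d\tau=0$, and so $v=\mathfrak dw\ne0$. Every constant $z_a$ has $\mathfrak dz_a=0$. Hence

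$$\sum_a\mathfrak d\delta_a\,\mathfrak dz_a=\sum_b\mathfrak d\big[\Gamma_b\,\sigma'(s_b)\big]\,\mathfrak ds_b=0 .$$

Also $\mathfrak d[\nabla\ell(f)]=\nabla^2\ell(f)\,Cv$. Identity (7) therefore reads

$$\big\langle v,\big(I+\bar\tau\,C^\top\nabla^2\ell(f)\,C\big)v\big\rangle=0 .$$

The matrix is positive definite at $t=0$ because $\ell$ is convex. This contradicts $v\ne0$. ∎

**Proof of Theorem 3.** The set is clearly closed. By Lemma 9, it suffices to exclude a nonconstant arc $(w(t),\tau(t))$ on which both $\nabla_wE$ and $\det\nabla_w^2E$ vanish.

Treat $u=(\sigma^{(j)}(z_a))_{a\le N,\,j\le2}$ as a vector of independent variables, with base value $\bar u=u(0)$. The chain rule expresses the gradient and the Hessian determinant as

$$\Psi(u,w,\tau)=w+\tau R(u,w),\qquad P(u,w,\tau)=\det\big(I+\tau Q(u,w)\big).$$

The entries of $R$ and $Q$ are polynomials over $\mathbb Q$ in $u$, $w$, the derivatives of $A_a,B_a,C,c$ at $h$, and the derivatives of $\ell$ at $C(h)w+c(h)$. Their Taylor coefficients at $(\bar u,\bar w)$ thus lie in $\mathbb F$.

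*Step 1: the frozen system.* By Assumption 2 and (4), for $l\le H$ the block $R^{(l)}$ involves only $u$ and $w^{(l+1)},\dots,w^{(H+1)}$. The last block involves only $u$ and $w^{(H+1)}$. Hence $\nabla_w\Psi$ is block triangular. Its diagonal blocks are identities, except for the last one, which is $I+\tau C^\top\nabla^2\ell\,C$ restricted to $w^{(H+1)}$. So $\nabla_w\Psi$ is invertible for all $\tau\ge0$.

For each $\tau\ge0$, the equation $\Psi(\bar u,w,\tau)=0$ has a unique solution $W(\tau)$. Its last block minimizes a strongly convex function, and the other blocks follow by substitution. By the implicit function theorem, $W$ is analytic on $[0,\infty)$, and $W(\bar\tau)=\bar w$. The function

$$\pi(\tau)=P(\bar u,W(\tau),\tau)$$

is therefore analytic on $[0,\infty)$, with $\pi(0)=1$.

*Step 2: differentiating along the frozen system.* Take $\mathfrak d$ from Lemma 10(b), so that $\mathfrak du=0$. Applying it to $\Psi=0$ gives

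$$\mathfrak dw=-(\nabla_w\Psi)^{-1}R\;\mathfrak d\tau .$$

Since $(\mathfrak dw,\mathfrak d\tau)\neq0$, it follows that $\mathfrak d\tau\ne0$. Define the differential operator

$$\mathcal X=\partial_\tau-\big\langle(\nabla_w\Psi)^{-1}R,\nabla_w\big\rangle .$$

It preserves the ring of analytic germs at $(\bar u,\bar w,\bar\tau)$ with Taylor coefficients in $\mathbb F$. For $\Phi$ in this ring, admissibility gives $\mathfrak d\Phi=(\mathcal X\Phi)\,\mathfrak d\tau$ on the arc. Hence, if $\Phi$ vanishes on the arc, so does $\mathcal X\Phi$.

By induction, $\mathcal X^jP$ vanishes on the arc for every $j\ge0$. Setting $t=0$ gives

$$\pi^{(j)}(\bar\tau)=(\mathcal X^jP)(\bar u,\bar w,\bar\tau)=0\qquad\text{for all } j .$$

By analyticity $\pi\equiv0$, which contradicts $\pi(0)=1$. Finally, a discrete subset of Euclidean space is countable. ∎

**Proof of Corollary 4.** The sublevel sets of $L_\lambda$ are compact, so each contains finitely many critical points. The limit set of a gradient flow trajectory is a nonempty connected set of critical points, and hence is a single point $\bar w$.

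If $L_\lambda$ is Morse, then $\|\nabla L_\lambda\|^2\ge\kappa|L_\lambda-L_\lambda(\bar w)|$ near $\bar w$ for some $\kappa>0$. This is the Łojasiewicz inequality with exponent $1/2$, and it gives exponential convergence. The stable manifolds of the countably many critical points with a negative Hessian eigenvalue are null sets. Assertion 2 is the implicit function theorem. ∎

### B.4 Logistic networks

For $s\in\mathbb R[[t]]$ and an $\mathbb R$-linear derivation $\mathfrak d$ of $\mathbb K$, put $\omega_s(\mathfrak d)=e^{-s}\,\mathfrak d(e^s)-\mathfrak ds$. This expression is $\mathbb Q$-linear in $s$. It vanishes if $s$ is constant or if $\mathfrak d=D$.

**Lemma 11 (see the proof of Theorem 3 in [1], and [7]).** Suppose that no nontrivial rational combination of $s_1,\dots,s_m\in\mathbb R[[t]]$ is constant. Then the Kähler differentials $e^{-s_i}d(e^{s_i})-ds_i\in\Omega_{\mathbb K/\mathbb R}$ are linearly independent over $\mathbb K$. Equivalently, there are $\mathbb R$-linear derivations $D_1,\dots,D_m$ of $\mathbb K$ with $\omega_{s_i}(D_j)=\mathbf 1\{i=j\}$.

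**Proof of Theorem 5.** Suppose again that there is a nonconstant arc of critical points with $\tau$ constant. Then $E$ is constant on it. For the cross-entropy, write $\ell=\sum_i(\rho_i-\langle y_i,f_i\rangle)$, where $\rho_i=\log\sum_o e^{f_{io}}$, and put $\pi_{io}=e^{f_{io}-\rho_i}$.

Among the entries of $z$ and $f$, choose a $\mathbb Q$-basis $s_1,\dots,s_k$ of their span modulo constants. Write $z_a=\text{const}+\sum_jq_{aj}s_j$ with $q_{aj}\in\mathbb Q$. For the cross-entropy, extend this basis so that it also spans the $\rho_i$. Apply Lemma 11 to the whole basis and keep $D_1,\dots,D_k$.

Every $\mathbb R$-linear derivation $\mathfrak d$ obeys the chain rule for polynomials. Since $h_a=e^{z_a}/(1+e^{z_a})$, it also satisfies $\mathfrak dh_a-\sigma'(z_a)\mathf d z_a=\sigma'(z_a)\,\omega_{z_a}(\mathfrak d)$. Hence $\mathfrak dE=0$ and (6) give

$$\sum_a\delta_a\,\omega_{z_a}(\mathfrak d)=\langle\nabla\ell,\mathfrak df\rangle-\mathfrak d[\ell(f)] .$$

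The right side is zero for the squared error. For the cross-entropy, it equals $\sum_i\omega_{\rho_i}(\mathfrak d)-\sum_{i,o}\pi_{io}\,\omega_{f_{io}}(\mathfrak d)$. Taking $\mathfrak d=D_j$ shows that $\Delta_j=\sum_aq_{aj}\delta_a$ is zero in the first case. In the second case, it is a rational combination of $1$ and the $\pi_{io}$.

Now choose a nontrivial combination $\mathfrak d=\beta D+\sum_{j\le k}\beta_jD_j$ over $\mathbb K$ that annihilates $e^{s_1},\dots,e^{s_k}$. It annihilates the exponential of every entry of $z$ and $f$. It therefore annihilates $h$, the $\pi_{io}$ and the $\Delta_j$.

If $v=\mathfrak dw$ were zero, then $\mathfrak dz=0$ and $\mathfrak df=0$. This would give $\beta_j=\omega_{s_j}(\mathfrak d)=0$ for all $j\le k$, and then $Dw=0$. So $v\ne0$.

On the other hand, $\sum_a\mathfrak d\delta_a\,\mathfrak dz_a=\sum_j\mathfrak d\Delta_j\,\mathfrak ds_j=0$. Identity (7) reduces to $\langle v,v\rangle+\tau\langle Cv,Cv\rangle=0$ for the squared error, and to $\langle v,v\rangle=0$ for the cross-entropy. Both are impossible, and Lemma 9 completes the proof. ∎

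## Appendix C

We use two elementary facts.

**(F1)** Suppose that the analytic functions $1,\varphi_1,\dots,\varphi_k$ on $\mathbb R$ are linearly independent and that $m\ge k$. Then $r\mapsto(\sum_j\varphi_i(r_j))_{i\le k}$ is a submersion on a dense open subset of $\mathbb R^m$. Indeed, the $\varphi_i'$ are independent, so the analytic function $\det[\varphi_i'(r_j)]_{i,j\le k}$ is not identically zero.

**(F2)** Let $s>0$ and let the $h_i$ be distinct positive numbers. If $c\,k\,s^k+\sum_ic_ih_i^k=0$ for infinitely many positive integers $k$, then $c$ and all $c_i$ vanish. Indeed, the terms have pairwise different growth rates.

**Proof of Theorem 6.** Put $\alpha=(\alpha_1,0,\dots,0)$ with $\alpha_1=1/\|\tilde x_1\|$, and put $r_j=\langle v_j,\tilde x_1\rangle$. Completing squares and using $\sigma(r)^2=1+r^2$ gives

$$L_\lambda=\text{const}+\frac12\|y-f-\lambda\alpha\|^2+\frac\lambda2\Big[(b-\alpha_1)^2+\sum_j\big(a_j-\alpha_1\sigma(r_j)\big)^2+\sum_j\big(\|v_j\|^2-\alpha_1^2r_j^2\big)\Big].$$

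Every term after the constant is nonnegative. All of them vanish if $b=\alpha_1$, $a_j=\alpha_1\sigma(r_j)$, $v_j=\alpha_1^2r_j\tilde x_1$ and

$$y_i=\lambda\alpha_i+\alpha_1+\alpha_1\sum_j\sigma(r_j)\,\sigma(\rho_ir_j),\qquad \rho_i=\alpha_1^2\langle\tilde x_1,\tilde x_i\rangle .\tag{9}$$

Thus each solution $r\in\mathbb R^m$ of (9) gives a global minimizer.

Start from $x_i=i\,e_1$, for which $\rho_i=(1+i)/2$. The functions $1$ and $\sigma(r)\sigma(\rho_ir)$ are linearly independent. To see this, divide a relation $c+\sum_i c_i\sigma(r)\sigma(\rho_ir)=0$ by $\sigma(r)$ and compare coefficients of $r^{2k}$. This gives $c(1-2k)+\sum_ic_i\rho_i^{2k}=0$ for all $k$. Since $\rho_1=1$, (F2) shows that the relation is trivial.

By (F1), choose $r$ at which (9) has rank $n$ in $r$. Choose any $\lambda>0$ and define $y$ by (9). By the implicit function theorem, (9) has a solution manifold of dimension $m-n$ for all nearby $(X,y,\lambda)$. ∎

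**Proof of Theorem 7.** Set to zero the incoming and outgoing weights of all first-layer neurons but one. Their gradients vanish because $\sigma(0)=0$. The network becomes $x\mapsto G(\sigma(\langle u,x\rangle))$, where $G(s)=\sum_ja_j\sigma(v_js)$. Put $h_i=\sigma(\langle u,x_i\rangle)$ and $\alpha_i=(y_i-G(h_i))/\lambda$. The stationarity equations are

$$a_j=\sum_i\alpha_i\sigma(v_jh_i),\qquad v_j=a_j\sum_i\alpha_i\sigma'(v_jh_i)h_i,\qquad u=\sum_i\alpha_iG'(h_i)\,\sigma'(\langle u,x_i\rangle)\,x_i.\tag{10}$$

*Step 1: reduction.* We look for solutions with

$$a=v=r\in\mathbb R^m,\qquad h_1=s=-h_2,\qquad \alpha=(1/s,-1/s,0,\dots,0),$$

where $s>0$ is small. By (3) and its derivative $\sigma'(z)+\sigma'(-z)=1$, the first two equations of (10) then hold for every $r$.

Since $\sigma'(0)=1/2$, the function $\sigma$ is invertible near $0$. Put $z_\pm=\sigma^{-1}(\pm s)$. For linearly independent $x_1,x_2$, let $u=\beta_+x_1+\beta_-x_2$ be the vector in their span with $\langle u,x_1\rangle=z_+$ and $\langle u,x_2\rangle=z_-$. Then $u$, the $h_i$ and $p_\pm=\pm s\beta_\pm/\sigma'(z_\pm)$ are smooth functions of $(X,s)$. The remaining conditions on $(s,r)$ are

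$$G'(s)=p_+,\qquad G'(-s)=p_-,\qquad G(h_i)+\lambda\alpha_i=y_i\quad(i\le n).\tag{11}$$

By (3), $G(s)-G(-s)=s\|r\|^2=s\,(G'(s)+G'(-s))$. We may therefore replace the equation with $i=2$ by

$$y_1-y_2=s(p_++p_-)+2\lambda/s,\tag{12}$$

which does not involve $r$.

*Step 2: rank.* Fix small, distinct, positive values $h_1=s,h_3,\dots,h_n$. The other $n+1$ equations of (11) depend on $r$ through sums over $j$ of the functions

$$r_j^2\sigma'(sr_j),\qquad r_j^2\sigma'(-sr_j),\qquad r_j\sigma(h_ir_j)\quad(i\ne2).$$

Suppose that a combination of these functions, with coefficients $c_+,c_-,c_i$, is constant. Write $\sigma(z)=\sum_k\sigma_kz^k$. The coefficient of $r_j^{k+1}$ gives

$$\sigma_k\Big[\big(c_++(-1)^{k-1}c_-\big)k\,s^{k-1}+\sum_{i\ne2}c_ih_i^k\Big]=0 .$$

As $\sigma$ is non-polynomial and satisfies (3), we have $\sigma_k\ne0$ for infinitely many even $k$. By (F2), $c_+=c_-$ and all $c_i$ vanish. The case $k=1$ then gives $c_\pm=0$. By (F1), we can fix a small nonzero $r$ at which these $n+1$ equations have full rank in $r$. Smallness ensures that $G'(\pm s)=\sum_jr_j^2\sigma'(\pm sr_j)>0$.

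*Step 3: a base point.* Put $\beta_\pm=\pm G'(\pm s)\sigma'(z_\pm)/s$. Both products $\beta_\pm z_\pm$ are positive. Let $\nu=(\beta_+z_++\beta_-z_-)^{1/2}$ and define

$$x_1=\frac{z_+}{\nu}e_1+\beta_-e_2,\qquad x_2=\frac{z_-}{\nu}e_1-\beta_+e_2,\qquad x_i=\frac{\sigma^{-1}(h_i)}{\nu}e_1\quad(i\ge3).$$

The vectors $x_1,x_2$ are independent, since their determinant in the first two coordinates is $-\nu$. The vector $u=\beta_+x_1+\beta_-x_2=\nu e_1$ produces the prescribed $h_i$, and the first two equations of (11) hold.

Choose $\lambda>0$ so that the right side of (12) has nonzero derivative in $s$, which excludes at most one value. Define $y$ by (11). The system of $n+2$ equations in the $m+1$ unknowns $(s,r)$ now has a solution at which its Jacobian has full rank. By the implicit function theorem, it has a solution manifold of dimension $m-n-1$ for all nearby $(X,y,\lambda)$. The map from $(s,r)$ to the weights embeds this manifold in $S(\lambda)$. ∎
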